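\documentclass[10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}
\title{How long can a good error-detecting code be?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{example}{Example}
\newcommand{\wt}{\operatorname{wt}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pue}{P_{\rm ue}}
\newcommand{\done}{\hfill$\Box$\medskip}

\begin{document}
\maketitle

\begin{abstract}
Gancheva and Kl{\o}ve proved that a $q$-ary linear $[n,k,d]$ code with
$n\ge\mu(d,k)$ is not good for error detection, and gave a similar bound for
non-linear codes. We lower these bounds and construct good codes that nearly
meet the new ones. For $k\ge2$ and large $d\ge q^{3k}$, the largest length of a
good linear code is determined up to an error of $1/d$ before rounding; for
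fixed $k$ it is below $\mu(d,k)$ by an amount of order $\sqrt d$. For binary
linear codes with fixed $d\ge3$ and large $k$, it is $\lfloor\mu(d,k)\rfloor$
or $\lfloor\mu(d,k)\rfloor-1$, and both cases occur infinitely often. For
non-linear codes of large size $M$, over any fixed finite field and for every
$d$, our necessary condition is attained up to a factor $1+o(1)$ in $M$.
\end{abstract}

\section{Introduction}
Fix a prime power $q$, and put $\theta=(q-1)/q$ and $Q=1/\theta$. Let
$C\subseteq GF(q)^n$ be a code of size $M$ with distance distribution
$\{A_w\}$. On the $q$-ary symmetric channel with symbol error probability
$p\in[0,\theta]$, its probability of undetected error is
\[\Pue(C,p)=\sum_{w=1}^n A_w\Bigl(\frac p{q-1}\Bigr)^w(1-p)^{n-w}.\]
The code is \emph{good} if $\Pue(C,p)\le(M-1)q^{-n}$ for all such $p$, and
\emph{bad} if $\Pue(C,p)\ge Mq^{-n}$ for some such $p$. Throughout, $d$ is the
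exact minimum distance.

Gancheva and Kl{\o}ve \cite{gk} found a number $\mu(d,k)$ such that every
linear $[n,k,d]$ code with $n\ge\mu(d,k)$ is bad, as is its dual. They expanded
$\mu(d,k)$ for $d\gg k$ and for $k\gg d$, and gave a corresponding bound
$\mu_N$ for non-linear codes. Their results do not say whether good codes exist
at lengths close to these bounds. Constructions of good codes of given length
and dimension are known, see \cite{bbck,book}, but they do not aim at a
prescribed minimum distance.

We study the true thresholds. Let $L(d,k)$ be the largest length of a good
linear $[n,k,d]$ code, and let $L_{\rm nl}(d,M)$ be the largest length of a
good code, linear or not, of size $M$ and minimum distance $d$. Section II
gives a simple upper bound. Section III shows that it is sharp for linear codes
when $k\ge2$, $d\ge q^{3k}$ and $d$ is large. Section IV treats fixed $d$ and
large $k$. There we improve the bound further for every $q$, and for $q=2$,
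$d\ge2$ we construct good codes which show that the improvement has the right
order in $d$. Section V treats non-linear codes of large size for all $d$, and
those of size $3\le M\le d^{1/3}$ for large $d$. We do not determine $L(d,k)$
when $d$ and $k$ are comparable, nor when $q>2$ and $k\gg d$.

The letter $c$ denotes positive constants that may change from line to line.
All constants may depend on $q$.

\section{The bound $\nu(d,N)$}
To a code we attach a list $w_1,\dots,w_N$. For a linear code it consists of
the weights of the $N=(q^k-1)/(q-1)$ one-dimensional subcodes. For a general
code it consists of the $N=\binom M2$ distances between pairs of codewords. Put
\[\rho=1-Qp,\qquad z=\frac p{(q-1)(1-p)},\qquad
K_p(w)=(1-\rho)^w\bigl(1+(q-1)\rho\bigr)^{n-w}.\]
Then $K_p(w+1)=zK_p(w)$ and $z\le1-\rho$. In both cases
$q^n\Pue(C,p)=\frac{M-1}N\sum_iK_p(w_i)$. Hence $C$ is good if and only if
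\begin{equation}\label{good}
\sum_{i=1}^NK_p(w_i)\le N\quad\mbox{for all }p\in[0,\theta].
\end{equation}

Let $D(a\|b)=a\ln\frac ab+(1-a)\ln\frac{1-a}{1-b}$. Then
\begin{equation}\label{kl}
K_p(w)=\exp\bigl(nD(w/n\|\theta)-nD(w/n\|p)\bigr),
\end{equation}
which increases in $p$ for $p\le w/n$ and decreases afterwards. For real
$n\ge Qd$ put $I=I(n,d)=nD(d/n\|\theta)$, so that $\max_pK_p(d)=e^I$. We have
$I(Qd,d)=0$ and
\begin{equation}\label{slope}
\frac{\partial I}{\partial n}=\ln\bigl(q(1-d/n)\bigr),\qquad
\theta n-d\le\sqrt{nI/2}.
\end{equation}
The second relation is Pinsker's inequality $D(a\|b)\ge2(a-b)^2$. Thus $I$ is
convex and increasing in $n$, with slope less than $\ln q$, and
$n=Qd+O(\sqrt{dI}+I)$. For real $N\ge1$, define $\nu(d,N)$ as the solution
$n\ge Qd$ of
\[I(n,d)=\ln N.\]
Keeping a single term of (\ref{good}) at $p=d/n$ gives the following.

\begin{lemma}\label{upper}
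A good code of minimum distance $d$ has length at most $\nu(d,N)$.
\end{lemma}

Remark. This is the argument of \cite{gk}, applied to (\ref{good}) instead of
the definition of a bad code; for the entropy form see
\cite[Theorem 2.11]{book}. The conditions in \cite{gk} are
$K_p(d)\ge q^k/(q-1)$ and $K_p(d)\ge M^2$ for some $p$, so that
\[\mu(d,k)=\nu\bigl(d,q^k/(q-1)\bigr),\qquad \mu_N=\nu(d,M^2).\]
Both exceed the bounds of Lemma \ref{upper}. Our main work is to decide how far
such bounds can be lowered.

\section{The largest length when $d\gg k$}
Let $L^\perp(d,k)$ be the largest length of an $[n,k,d]$ code whose dual is
good.

\begin{theorem}\label{low}
Let $d$ be sufficiently large, $k\ge2$ and $q^{3k}\le d$. With
$\nu=\nu(d,(q^k-1)/(q-1))$ and $\mu=\mu(d,k)$,
\[\lfloor\nu-1/d\rfloor\le L(d,k)\le\lfloor\nu\rfloor,\qquad
\lfloor\mu-1/d\rfloor\le L^\perp(d,k)\le\lfloor\mu\rfloor.\]
\end{theorem}

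\begin{lemma}\label{far}
Suppose that $a=\theta n-d>0$, that $w_1=d$, and that
$w_i\ge\theta n+\Delta$ for $i\ge2$, where $\Delta>0$. Then, for all $p$,
\[\sum_iK_p(w_i)\le\max\{N,\ e^I+Ne^{-I\Delta/a}\}.\]
\end{lemma}
Proof: Put $x=q\rho$. From $1+u\le e^u$ we get $K_p(w)\le e^{x(\theta n-w)}$.
The sum is therefore at most $e^{xa}+(N-1)e^{-x\Delta}$. For $0\le x\le I/a$,
this convex function is bounded by the larger of its end values. For $x\ge I/a$
we use $K_p(d)\le e^I$ in the first term. \done

Proof of Theorem \ref{low}: The upper bounds are Lemma \ref{upper} and the
result of \cite{gk}. Let $n>Qd$ satisfy $I\ge1$. Take a generator matrix with
$d$ columns $(1,u)$, where $u$ runs cyclically through $GF(q)^{k-1}$, and $n-d$
columns $(0,u)$, where $u$ runs cyclically through the non-zero vectors of
$GF(q)^{k-1}$. The first row has weight $d$. A codeword that is not a multiple
of it has weight $\theta q^{k-1}$ on every complete period of either kind.
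Since $n-d\ge n/q$, its weight is at least
\begin{equation}\label{delta}
\theta q^{k-1}\Bigl(\frac d{q^{k-1}}+\frac{n-d}{q^{k-1}-1}-2\Bigr)
\ge\theta n+\Delta,\qquad\Delta=\theta nq^{-k}-2q^k.
\end{equation}
Here $\Delta\ge cnd^{-1/3}$, and (\ref{slope}) gives
$I\Delta/a\ge\Delta/\sqrt n\ge cd^{1/6}$. So we have an $[n,k,d]$ code $C$ with
\begin{equation}\label{farsum}
\sum_iK_p(w_i)\le\max\{N,\ e^I+Ne^{-cd^{1/6}}\}\quad\mbox{for all }p.
\end{equation}

Take $n=\lfloor\nu-1/d\rfloor$. By (\ref{slope}), $\nu\sim Qd$ and the slope of
$I$ on $[Qd,\nu]$ tends to zero. Since $N\ge3$, we get $n>Qd$ and $I\ge1$. By
convexity, $I\le\ln N-\ln N/(d(\nu-Qd))$, so $e^I\le N(1-cd^{-2})$. Now
(\ref{farsum}) implies (\ref{good}).

For the dual put $N^*=q^k/(q-1)$ and $n=\lfloor\mu-1/d\rfloor$. By the
MacWilliams identity, $C^\perp$ is good if and only if
\[\sum_iK_p(w_i)\le N^*\bigl(1-(1-p)^n\bigr)\quad\mbox{for all }p\in[0,\theta].\]
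As above, and since $N=N^*(1-q^{-k})$, the left side is at most
$N^*(1-cd^{-2})$. This suffices for $p\ge\theta/2$. On $(0,\theta/2]$ the
function $K_p(d)/p$ is increasing, and by (\ref{kl}) it is less than $1$ at
$\theta/2$. There the left side is at most $NK_p(d)\le Np$, which also
suffices. \done

For fixed $k\ge2$, the expansion of $D(\cdot\|\theta)$ at $\theta$ now gives
\[\mu(d,k)-L(d,k)\sim\sqrt{2Q(Q-1)d}\,
\Bigl(\sqrt{\ln\tfrac{q^k}{q-1}}-\sqrt{\ln\tfrac{q^k-1}{q-1}}\Bigr).\]
Thus the second term of the expansion in \cite[Theorem 1]{gk} is optimal for
$C^\perp$, but not for $C$.

Remark. Repeated simplex blocks are a standard tool for long error-detecting
codes; see \cite{bbck,book}.

\begin{example}\label{ex}
Let $q=2$, $d=1000$ and $k=2$. Then $\mu\approx2075.86$ and
$\nu\approx2067.39$. For $n=2067$ the code above has $\Delta>250$, $e^I<2.97$
and $3e^{-I\Delta/a}<0.01$. Hence $L(1000,2)=2067$.
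\end{example}

\section{The largest length when $k\gg d$}
In this section $d$ and $\epsilon>0$ are fixed, $k\to\infty$, and constants may
depend on $d$ and $\epsilon$. Write $\mu=\mu(d,k)$ and
\[\omega_j=\frac{e^{-d}d^j}{j!},\qquad
\alpha_d=\inf_{\lambda>0}\Bigl(\frac d{e\lambda}\Bigr)^d
\sum_{j=0}^{2d-2}\frac{\lambda^j}{j!}
=\inf_{y>0}\sum_{j=0}^{2d-2}\omega_jy^{j-d}.\]
For $d\ge2$ we have $\omega_d\le\alpha_d<1$.

\begin{theorem}\label{highup}
For every $q$, every $d\ge1$ and all large $k$, an $[n,k,d]$ code with
\[n\ge\mu+\log_q(1-\omega_{2d+2})+\epsilon\]
is bad, and so is its dual.
\end{theorem}

\begin{theorem}\label{highlow}
Let $q=2$ and $d\ge2$. For all large $k$ there is a good $[n,k,d]$ code with
\[n=\lfloor\mu+\log_2\alpha_d-\epsilon\rfloor.\]
\end{theorem}

Put $R=q^{n-k}$ and $\alpha=(q-1)q^{-k}e^I$. If $n=\mu+O(1)$, then
(\ref{slope}) and the definition of $I$ give
\begin{equation}\label{R}
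\alpha=q^{n-\mu+o(1)},\qquad
R\sim\frac\alpha{q-1}\Bigl(\frac{e(q-1)n}d\Bigr)^d.
\end{equation}

Proof of Theorem \ref{highup}: A linear code is bad if and only if its dual is
\cite[Lemma 1]{gk}. Suppose that $C$ satisfies the hypothesis and is not bad.
Then $n<\mu$, so (\ref{R}) holds. From $R\Pue(C,d/n)<1$ we get
$A_w=O(n^{w-d})$ for each fixed $w>0$.

There are $V=\binom n{d+1}(q-1)^{d+1}$ vectors of weight $d+1$. By the
Cauchy--Schwarz inequality, at least $V^2/R\asymp n^{d+2}$ ordered pairs of
them lie in a common coset of $C$. If the difference of such a pair has weight
$w$, then the two vectors have at most $d+1-w/2$ non-zero positions outside its
support. So each codeword of weight $w$ accounts for $O(n^{d+1-w/2})$ pairs,
and all codewords of weight at most $2d+1$ together account for $O(n^{d+3/2})$.
A codeword of weight $2d+2$ accounts for exactly $\binom{2d+2}{d+1}$. Therefore
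\[A_{2d+2}\ge(1-o(1))\frac{((q-1)n)^{2d+2}}{(2d+2)!\,R}.\]
Together with $A_d\ge q-1$, this gives
$1>R\Pue(C,d/n)\ge\alpha+\omega_{2d+2}-o(1)$, contrary to (\ref{R}). \done

For Theorem \ref{highlow} we first construct a code of distance at least $2d$,
and then adjoin a word of weight $d$. Let $q=2$, let $n$ be as in the theorem,
and put $\ell=n-1$ and $s_0=\sqrt{2\ln R}$. A primed sum omits the all-zero and
all-one words.

\begin{lemma}\label{base}
For large $k$ there is an $[\ell,k-1]$ code $C_0$, with even weights and
minimum distance at least $2d$, for which
\[s_x=\frac{\ell-2\wt(x)}{\sqrt\ell},\qquad
g(t)=\frac1R\sideset{}{'}\sum_{x\in C_0^\perp}e^{ts_x-t^2/2}\]
have the following properties, with a positive $\gamma_n\asymp(\ln n)^{-d}$:
\begin{enumerate}
\item[(i)] $|s_x|\le s_0$ for all non-constant $x\in C_0^\perp$;
\item[(ii)] $g(t)=1-\gamma_nt^{2d}+o(\gamma_n)$ uniformly for complex $|t|\le1$;
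\item[(iii)] $g(t)\le1-c\gamma_n$ for $1/2\le t\le2s_0$.
\end{enumerate}
\end{lemma}
Proof: \emph{A longer code.} Let $m$ be least with $2^m\ge\Lambda n\ln n$,
where the constant $\Lambda$ is chosen below. Put $F=GF(2^m)$ and
$\eta=\ell/2^m\asymp1/\ln n$. Write $n-k=1+m(d-1)+b$. By (\ref{R}),
$2^b\asymp n/(\ln n)^{d-1}$, so $0<b<m$. For a binary subspace $V\subseteq F$,
let $\mathcal E_V$ consist of the words
\[x=\Bigl(a_0+{\rm Tr}\sum_{i=1}^da_i\xi^{2i-1}\Bigr)_{\xi\in F},\qquad
a_0\in GF(2),\quad a_1,\dots,a_{d-1}\in F,\quad a_d\in V.\]
Put $\sigma_x=2^{-m/2}\sum_\xi(-1)^{x_\xi}$. We use two facts from \cite{ms}.
By the Carlitz--Uchiyama bound, $|\sigma_x|\le2d-2$ unless $a_1=\dots=a_d=0$.
By the BCH bound, $\mathcal E_V^\perp$ has minimum distance at least $2d$, and
at least $2d+2$ if $V=F$. The first fact shows that $|\mathcal E_V|=R$ when
$\dim V=b$.

The mean of $2^{mj}\sigma_x^{2j}$ over $\mathcal E_V$ counts the $2j$-tuples of
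unit vectors whose sum lies in $\mathcal E_V^\perp$. If $j<d$, or if $j=d$ and
$V=F$, this sum must be zero. The mean of $\sigma_x^{2j}$ is then
$(2j-1)!!+O(2^{-m})$. The two constant words contribute $O(n^{-1/2})$ to this
mean if $j<d$ and $\dim V=b$. They contribute exactly $1$ if $j=d$ and $V=F$.

So the mean of $\sigma_x^{2d}$ over the words of $\mathcal E_F$ with $a_d\ne0$
is at most $(2d-1)!!-1+o(1)$. By averaging over $V$, the same holds in
$\mathcal E_V$ for some $V$ of dimension $b$, which we fix. The non-constant
words with $a_d=0$ contribute $O(2^{-b})$. Odd moments vanish, because
$\mathcal E_V$ contains the all-one word $\mathbf 1$. Comparing with the
Gaussian moments, we get for complex $|\tau|\le1$
\begin{equation}\label{Gamma}
\Gamma(\tau):=\frac1R\sideset{}{'}\sum_{x\in\mathcal E_V}
e^{\tau\sigma_x-\tau^2/2}
=1-\gamma\tau^{2d}+O(|\tau|^{2d+2}+n^{-1/2}),
\qquad\frac1{2(2d)!}\le\gamma\le1.
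\end{equation}
For large $n$ the implied constant depends only on $d$. Since
$4s_0^2\eta\le9d/\Lambda$, we can fix $\Lambda$ so that
\begin{equation}\label{Gamma2}
\Gamma(t\sqrt\eta)\le1-\tfrac12\gamma(t^2\eta)^d+O(n^{-1/2})
\quad\mbox{for }0\le t\le2s_0.
\end{equation}

\emph{Random puncturing.} Restrict $\mathcal E_V$ to a uniformly random set of
$\ell$ positions, and define $s_x$ from the restriction of $x$. A non-constant
word $x$ splits $F$ into $J=2$ classes. Two non-constant words $x,y$ with
$y\notin\{x,x+\mathbf 1\}$ split it into $J=4$ classes. In both cases the class
sizes are $P_j=2^m/J+O(2^{m/2})$. Let $\sum u_j=0$ and
$u_j=O(\sqrt n\ln n)$, and put $\ell'=\ell(1-\eta)$. By Stirling's formula,
the probability that class $j$ receives $\eta P_j+u_j$ positions for every $j$
is
\[\prod_j\binom{P_j}{\eta P_j+u_j}\Big/\binom{2^m}\ell
=(1+O(n^{-1/3}))\frac{J^{J/2}}{(2\pi\ell')^{(J-1)/2}}
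\exp\Bigl(-\frac{J\sum u_j^2}{2\ell'}\Bigr).\]
Deviations beyond $c\sqrt n\ln n$ have probability $O(e^{-c\ln^2n})$, by
Hoeffding's inequality \cite{hoef}. For $J=2$ and the possible values
$|s|\le\ln n$, this gives
\begin{equation}\label{local}
\Pr(s_x=s)=\frac{2+O(n^{-1/3})}{\sqrt{2\pi\ell'}}
\exp\Bigl(-\frac{(s-\sqrt\eta\,\sigma_x)^2}{2(1-\eta)}\Bigr)
=O(n^{-1/2}e^{-s^2/2}).
\end{equation}
For $J=4$, the quantity $4\sum u_j^2$ is the sum of
$\ell(s_w-\sqrt\eta\,\sigma_w)^2$ over $w\in\{x,y,x+y\}$. Given $s_x$ and
$s_y$, the number $\sqrt\ell\,s_{x+y}$ runs through a progression of step $4$.
Summing over it gives, for $|s|,|s'|\le s_0$,
\begin{equation}\label{pair}
\Pr(s_x=s,\ s_y=s')=(1+O(n^{-1/3}))\Pr(s_x=s)\Pr(s_y=s').
\end{equation}

By (\ref{local}), $\Pr(|s_x|>s_0)=O(1/(Rs_0))$. So (i) holds with probability
$1-o(1)$. When it holds, the restriction is injective, and its dual $C_0$ has
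the stated parameters.

Let $g^*$ be the sum defining $g$, taken over the non-constant
$x\in\mathcal E_V$ with $|s_x|\le s_0$. By (\ref{local}),
$\E g^*(t)\le\Gamma(t\sqrt\eta)+O(n^{-1/3})$ for $0\le t\le2s_0$, and
$\E g^*(t)=\Gamma(t\sqrt\eta)+O(n^{-1/3})$ for complex $|t|\le2$. Put
$u=g^*-\E g^*$. We use (\ref{local}) for the pairs with
$y\in\{x,x+\mathbf 1\}$, and (\ref{pair}) for all other pairs. For
$0\le t\le2s_0$ this gives
\[\E\bigl(u(t)^2+u'(t)^2\bigr)=O\Bigl(n^{-1/3}\ln n+
\frac1R\int_{-s_0}^{s_0}\bigl(1+(s-t)^2\bigr)e^{s^2/2-(s-t)^2}\,ds\Bigr).\]
The integral of the right side over $0\le t\le2s_0$ is $O(1/s_0)$, because
$\int_{-s_0}^{s_0}e^{s^2/2}ds=O(R/s_0)$. Its integral over $0\le t\le s_0/4$ is
$O(n^{-1/3}\ln^2n)$, because there $e^{s^2/2-(s-t)^2}\le e^{t^2}\le R^{1/8}$.
In the same way, $\E|u(t)|^2=O(n^{-1/3})$ on the circle $|t|=2$.

On an interval of length at least $1$ we have $\sup u^2\le2\int(u^2+u'^2)$. By
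this, Cauchy's formula and Markov's inequality, the following hold with
probability $1-o(1)$: $|u|\le n^{-1/7}$ on $[0,s_0/4]$ and on the unit disc,
and $|u|\le s_0^{-1/3}$ on $[0,2s_0]$. Fix an outcome where these bounds and
(i) hold, and put $\gamma_n=\gamma\eta^d$. Then (\ref{Gamma}) gives (ii). Since
$t^2\eta\ge c$ for $t\ge s_0/4$, (\ref{Gamma2}) gives (iii). \done

Proof of Theorem \ref{highlow}: Put $t=z\sqrt\ell$ and
$f_x=(1+z)^{\ell-\wt(x)}(1-z)^{\wt(x)}$. By (i), for non-constant
$x\in C_0^\perp$ and complex $|t|\le2s_0$,
\[f_x=e^{ts_x-t^2/2}\bigl(1+O(n^{-1/2})\bigr).\]
For $v\in GF(2)^\ell$, the MacWilliams identity for cosets gives
\begin{equation}\label{coset}
W_v:=\sum_{y\in C_0}z^{\wt(v+y)}
=\frac{(1+z)^\ell+(-1)^{\wt(v)}(1-z)^\ell}R+G_v,\qquad
G_v=\frac1R\sideset{}{'}\sum_{x\in C_0^\perp}(-1)^{x\cdot v}f_x.
\end{equation}
On $|t|\le1$ we have $G_0=1-\gamma_nt^{2d}+o(\gamma_n)$ and
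$G_v=O(g({\rm Re}\,t))=O(1)$. By Cauchy's estimate, the coefficient of $z^w$ in
$G_0$ is $O(n^{w/2})$. Since the non-zero weights of $C_0$ are at least $2d$,
it follows that $C_0$ has $O(n^{w-d})$ words of each fixed weight $w>0$.

Choose $v$ of weight $d-1$ at random. If $v$ has $i$ ones outside the support
of $y$, and $\wt(v+y)=j$, then $\wt(y)=j+d-1-2i$. So there are $O(n^{j-1})$
pairs $(v,y)$ with $0\ne y\in C_0$ and $\wt(v+y)=j$. By Markov's inequality we
can fix $v$ such that, for all $j\le2d-2$,
\begin{equation}\label{few}
\#\{y\in C_0: y\ne0,\ \wt(v+y)=j\}=O(n^{j-d}).
\end{equation}
Let $C$ be spanned by $(C_0|0)$ and $(v|1)$. It is an $[n,k,d]$ code with
weight enumerator $W_0+zW_v$. It is good if and only if
\begin{equation}\label{target}
G:=W_0+zW_v-\frac{(1+z)^n}R\le1-\Bigl(\frac{1+z}2\Bigr)^n
\quad\mbox{for }0\le z\le1.
\end{equation}

\emph{Case $t\le1/2$.} Put $S=\sum_{j\le2d-2}\binom\ell jz^j$. The terms of
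$G_0$ of degree below $2d$ are those of $1-((1+z)^\ell+(1-z)^\ell)/R$. By
Cauchy's estimate, the remaining terms add up to $-(1+o(1))\gamma_nt^{2d}$.
Also $(1-z)^\ell\le\sum_{j\le2d-2}\binom\ell j(-z)^j$. Hence
\[W_0-(1+z)^\ell/R\le1-S/R-\tfrac12\gamma_nt^{2d}.\]
The coefficients of $G_v$ are at most those of $W_v$. We use (\ref{few}) up to
degree $2d-2$ and Cauchy's estimate beyond it, and get
\[z\bigl(W_v-(1+z)^\ell/R\bigr)\le z^d+O(zS/R)+O(n^{-1/2}t^{2d}).\]
By (\ref{R}) and the definition of $\alpha_d$, with $\lambda=nz$, we have
$Rz^d\le(2^{-\epsilon}+o(1))S$. Adding the two estimates gives
$G\le1-cS/R\le1-c/R$, which implies (\ref{target}).

\emph{Case $t\ge1/2$, $z\le1/2$.} By (\ref{coset}), $G\le(1+z)G_0+1/R$. For
$t\le2s_0$ this is at most $1-c\gamma_n$, by (iii). For $t\ge2s_0$ every term
$(1+z)f_x$ is decreasing in $z$, by (i), so the bound persists. Again
(\ref{target}) follows.

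\emph{Case $z\ge1/2$.} By (i), for non-constant $x$ we have
$f_x\le(1-z^2)^{(\ell-s_0\sqrt\ell)/2}\,2^{s_0\sqrt\ell}\le(1-z)/4$. Also
$(1-z)^\ell\le(1-z)/4$. Hence $G\le(1-z)/2$, which implies (\ref{target}).
\done

It remains to compare the constants in the two theorems.

\begin{lemma}\label{alpha}
We have $\alpha_d>1/2$ for $d\ge3$. Moreover,
$1-\alpha_d=O(\omega_{2d+2})$ as $d\to\infty$, with an absolute constant.
\end{lemma}
Proof: The identity $\sum_{j\le a}(d-j)\omega_j=d\omega_a$ shows that
$\sum_{j\ge2d-1}\omega_j\le\frac d{d-1}\omega_{2d-2}$. Take $a<d$ with
$\omega_a\ge\omega_{2d-2}$. In the second formula for $\alpha_d$, multiply the
weights $\omega_j$ with $j\le a$ by $1-\omega_{2d-2}/\omega_a$. This removes
mass at most $d\omega_{2d-2}/(d-a)$, and makes the weighted sum of the numbers
$j-d$ equal to zero. Since $y^{j-d}\ge1+(j-d)\ln y$, we obtain
\[1-\alpha_d\le\Bigl(\frac d{d-1}+\frac d{d-a}\Bigr)\omega_{2d-2}.\]
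For large $d$, Stirling's formula allows $a=\lfloor d/2\rfloor$, and
$\omega_{2d-2}\sim16\,\omega_{2d+2}$. This proves the second claim. With
$a=d-1$ the bound is below $0.41$ at $d=5$. In passing from $d\ge5$ to $d+1$ it
is multiplied by at most $e(d+1)/(4d-2)<1$. Finally, for $d=3,4$ we have
$\alpha_d\ge\omega_d+2\sqrt{\omega_{d-1}\omega_{d+1}}>0.54$. \done

So for $q=2$ the corrections to $\mu$ in Theorems \ref{highup} and
\ref{highlow} both have order $(e/4)^d/\sqrt d$. By (\ref{R}),
$\mu=k+d\log_2(ek/d)+o(1)$, and so the fractional parts of $\mu$ are dense in
$[0,1]$. The two theorems therefore give the following.

\begin{corollary}
Let $q=2$ and fix $d\ge3$. For all large $k$, $L(d,k)$ equals
$\lfloor\mu\rfloor$ or $\lfloor\mu\rfloor-1$. The first case holds if the
fractional part of $\mu$ exceeds $-\log_2\alpha_d+\epsilon$. The second holds
if it is less than $-\log_2(1-\omega_{2d+2})-\epsilon$. Both cases occur for
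infinitely many $k$.
\end{corollary}

Remark. The calculation of moments of dual BCH codes from the BCH bound is
classical; see Sidel'nikov \cite{sid} and \cite{ms}. What we exploit is that
removing the constant words lowers the moment of order $2d$ by one.

\section{Non-linear codes}
Now $N=\binom M2$ and $\nu=\nu(d,N)$. Constants depend only on $q$.

\begin{theorem}\label{nlsmall}
If $d$ is sufficiently large and $3\le M\le d^{1/3}$, then
$\lfloor\nu-1/d\rfloor\le L_{\rm nl}(d,M)\le\lfloor\nu\rfloor$.
\end{theorem}
Proof: Let $k$ be least with $q^k\ge M$, and let $n>Qd$ satisfy $I\ge1$. Take
$M$ words of the linear code whose $n$ generator columns run cyclically through
the non-zero vectors of $GF(q)^k$. Any two differ in $\theta q^k$ places of
each complete period. Pick two of them, $x$ and $y$. Overwrite $y$ by $x$ from
left to right until their distance is $d$. For every other pair, all complete
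periods but at most one still contribute $\theta q^k$. So the other distances
are at least $\theta n+\Delta$, with $\Delta$ as in (\ref{delta}). Hence
(\ref{farsum}) holds, and we finish as in Theorem \ref{low}. \done

\begin{theorem}\label{nl}
There are $\zeta>0$ and $M_0$, depending only on $q$, with the following
property. For all $M\ge M_0$ and all $d\ge1$ there is a good code of size $M$,
minimum distance $d$ and length
\[n=\bigl\lfloor\nu\bigl(d,(1-M^{-\zeta})N\bigr)\bigr\rfloor.\]
In particular,
$\lfloor\nu-O(\sqrt d\,M^{-\zeta})\rfloor\le L_{\rm nl}(d,M)\le\lfloor\nu\rfloor$.
\end{theorem}

We will choose $M-1$ random words, conditioned to be far apart, and add one
word at distance $d$ from the first. The conditioning lowers the mean of the
sum in (\ref{good}) by more than its fluctuations, for all $p$ at once.

Write $\int$ for the average over $GF(q)^n$, and call $q^{-n}|B|$ the volume of
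a set $B$. Let $B=-B$ contain $0$ and have volume $\beta\le1/(100M)$. For
$j\le M$, let $\mathcal H_j$ be the uniform distribution on the tuples
$(x_1,\dots,x_j)$ with no difference $x_i-x_{i'}$, $i\ne i'$, in $B$. It is
invariant under translation. Given the other words, $x_i$ is uniform on a set
of volume at least $0.99$, so its conditional density is at most $2$.

\begin{lemma}\label{poinc}
Let $T$ and $T_1,\dots,T_j$ be real functions of the tuple, where $T_i$ does
not depend on $x_i$. Under $\mathcal H_j$,
\[\Var T\le2\sum_i\E(T-T_i)^2.\]
\end{lemma}
Proof: Consider the reversible Markov chain that picks $i$ at random and
resamples $x_i$ given the other words. If two states differ in $h$ places,
their resampling laws have total variation distance at most $h\beta/0.99$. So
one step can be coupled to make the expected number of differences at most
$h-h/j+h\beta/0.99\le h(1-1/(2j))$. The transition operator therefore
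multiplies Lipschitz constants by at most $1-1/(2j)$. Applying this to an
eigenfunction shows that the spectral gap is at least $1/(2j)$. The Dirichlet
form of $T$ is $j^{-1}\sum_i\E\Var(T\mid x_{i'},\,i'\ne i)$, which is at most
$j^{-1}\sum_i\E(T-T_i)^2$. \done

Remark. This is a discrete form of the hard-sphere coupling of Kannan, Mahoney
and Montenegro \cite{kmm}. The passage from contraction to a spectral gap is
due to M.-F. Chen; see \cite[Theorem 13.1]{lp}. Random hard-core configurations
were used for spherical codes in \cite{jjp}.
\medskip

Proof of Theorem \ref{nl}: By convexity and (\ref{slope}), the slope of $I$ is
at least $I/(n-Qd)\ge c\sqrt{I/n}\ge c/\sqrt d$ wherever $I\ge1$. So the last
assertion follows from the first and Lemma \ref{upper}.

For the given $n$ we have $e^I\le(1-M^{-\zeta})N$ and $I=2\ln M+O(1)$. If
$d\ge M^3$, the code in the proof of Theorem \ref{nlsmall} is good, by
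(\ref{farsum}). Assume then that $d<M^3$. Thus $n=O(M^3)$ and
$q^n\ge e^I\ge cM^2$. All limits below are for $M\to\infty$, uniformly in $d$.

\emph{Step 1: the set $B$.} Add pairs $\pm x$ in order of weight until a set
$B$ of volume $\beta\in[1/(200M),1/(100M)]$ is reached. Let
$w_0=\theta n-\lambda\sqrt n$ be the largest weight in $B$, and let $b_w$ be
the volume of the ball of radius $w$. Since $b_{w_0-1}\le\beta=O(n^{-1/3})$,
the Berry--Esseen theorem gives $\lambda\ge c\sqrt{\ln n}$.

Put $\delta=d/n$, and define $\delta_1\in(\delta,\theta)$ by
$nD(\delta_1\|\theta)=\ln(1/\beta)$. By the Chernoff bound, the ball of radius
$\delta_1n$ has volume at most $\beta$, and so it lies in $B$. The function
$D(\theta-x\|\theta)/x^2$ extends to a positive continuous function on
$[0,\theta]$. Since $D(\delta\|\theta)\ge\frac32D(\delta_1\|\theta)$, it
follows that $\delta_1-\delta\ge c(\theta-\delta)$ and
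$n(\delta_1-\delta)^2\ge c\ln M$. These constants do not depend on $\zeta$. So
we can choose $\zeta$ such that $e^{-n(\delta_1-\delta)^2/2}\le M^{-2\zeta}$.

Put $p_1=(\delta+\delta_1)/2$. Regard $K_p$ as a function of a vector through
its weight; it is the density of the channel error. By Hoeffding's inequality,
(\ref{kl}) and Pinsker's inequality,
\begin{equation}\label{p1}
\int_{B^c}K_{p_1}\le M^{-2\zeta},\qquad
\int_{\wt<d}K_{p_1}\le M^{-2\zeta},\qquad
K_{p_1}(d)\le NM^{-2\zeta}.
\end{equation}

\emph{Step 2: the code, and the range $p\le p_1$.} Draw $x_1,\dots,x_{M-1}$
from $\mathcal H_{M-1}$. Put $x_M=x_1+v$, where $v$ is a fixed vector of weight
$d$. Apart from the pair $\{x_1,x_M\}$, each difference of two words has
density at most $2$. Hence, with probability at least $0.98$, all these
differences lie outside $B$. Call this event $\Omega$. On $\Omega$ the code has
size $M$ and minimum distance $d$.

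Outside $B$ we have $K_p\le K_{p_1}$ for $p\le p_1$. By (\ref{p1}) and Markov's
inequality, on $\Omega$ and outside an event of probability $o(1)$, the sum in
(\ref{good}) is at most $e^I+NM^{-\zeta}\le N$ for all $p\le p_1$.

Put $f=K_p-1$, so that $\int f=0$. It remains to arrange that
$\sum_{i<j}f(x_i-x_j)\le0$ for $p_1\le p<\theta$. Put $J=J(p)=\int_Bf$.

\emph{Step 3: the mean.} We claim that $\int_B|f|\le3J$. This is clear if
$f\ge0$ on $B$. Otherwise $K_p(w_0)<1$, so $p<w_0/n$ and $\rho>n^{-1/2}$. Then
$K_p<1$ outside $B$, and $K_p(w)\le z^{w-w_0}\le1/e$ for $w\ge\theta n$. Thus
$J=\int_{B^c}(1-K_p)\ge c\ge\beta$, and $\int_B|f|\le J+2\beta\le3J$.

For a tuple drawn from $\mathcal H_{M-2}$, let $\mathcal A$ be the complement
of the union of the translates of $B$ by its words. Write
\[a=\Pr(0\in\mathcal A)\ge0.99,\qquad\Pr(0,x\in\mathcal A)=a^2+h(x).\]
Then $|h|\le a(1-a)\le0.01$. Under $\mathcal H_{M-1}$, the density of $x_1-x_2$
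is $1_{B^c}(a^2+h)$ divided by a constant that is at most $1$.

The Fourier coefficient of $f$ at $y\ne0$ is $\rho^{\wt(y)}\ge0$, and at $0$ it
vanishes. So the quadratic form $\|\psi\|^2=\iint f(x-y)\psi(x)\psi(y)$ is a
sum of squares of real linear forms, and Lemma \ref{poinc} applies to each of
them. Omitting word $i$ enlarges $\mathcal A$ by a set $D_i$ of volume at most
$\beta$. Since $f$ decreases with the weight,
$\|1_{D_i}\|^2\le\beta\int_B\max(f,0)\le3\beta J$. Therefore
\[\int fh=\E\|1_{\mathcal A}-a\|^2\le2\sum_i\E\|1_{D_i}\|^2\le0.06J.\]
It follows that
$\int_{B^c}f(a^2+h)=-a^2J-\int_Bfh+\int fh\le-J/2$, and so
\begin{equation}\label{mean}
\E f(x_1-x_2)\le-J/2.
\end{equation}

\emph{Step 4: the fluctuations.} For $0\le w<n$, put $\phi_w=1_{\wt\le w}-b_w$
and $g_w=K_p(w)-K_p(w+1)$. The $g_w$ are positive and proportional to $z^w$,
and $f=\sum_wg_w\phi_w$. Hence
\begin{equation}\label{J}
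J=\sum_wg_w(1-b_w)r_w,\qquad
r_w=\begin{cases}b_w(1-\beta)/(1-b_w),&w<w_0,\\ \beta,&w\ge w_0.\end{cases}
\end{equation}
The sequence $r_w$ is non-decreasing.

Let $F_w(y)=\sum_{j=2}^{M-1}\phi_w(y-x_j)$ and
$T_w=\sum_{i<j<M}\phi_w(x_i-x_j)$. For fixed $y$, $F_w(y)$ has mean zero, and
Lemma \ref{poinc} gives $\E F_w(y)^2\le2Mb_w(1-b_w)$. The conditional density
of $x_1$ is at most $2$, so both $\E F_w(x_1)^2$ and $\E F_w(x_M)^2$ are at
most $4Mb_w(1-b_w)$. A second use of Lemma \ref{poinc} gives
$\Var T_w\le8M^2b_w(1-b_w)$. Thus $Z_w=|T_w-\E T_w|+|F_w(x_M)|$ satisfies
\[\E Z_w\le5M\sqrt{b_w(1-b_w)}.\]
For $w<w_0$, the variable $T_w$ is constant, and $F_w(x_M)\le0$ on $\Omega$. By
(\ref{mean}), we have on $\Omega$
\begin{equation}\label{total}
\sum_{i<j\le M}f(x_i-x_j)\le f(v)-\frac12\binom{M-1}2J+\sum_{w\ge w_0}g_wZ_w.
\end{equation}

Put $S_w=\sum_{u=w_0}^w(1-b_u)$. By Hoeffding's inequality,
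$\sqrt{b_w(1-b_w)}\le e^{-(w-\theta n)^2/n}$. For
$w\le w_0+\lambda\sqrt n/2$ we have $S_w\ge(w-w_0+1)/2$, and for larger $w$ we
have $S_w\ge\lambda\sqrt n/4$. Hence
\[\E\sum_{w\ge w_0}\frac{Z_w}{S_w}
=O\bigl(Me^{-\lambda^2/4}\ln n+M/\lambda\bigr)=o(M).\]
So, with probability $1-o(1)$, we have $\sum_{u=w_0}^wZ_u\le o(M)S_w$ for all
$w\ge w_0$. This event does not involve $p$. Since $g_w$ decreases with $w$,
summation by parts and (\ref{J}) give, uniformly in $p$,
\begin{equation}\label{noise}
\sum_{w\ge w_0}g_wZ_w\le o(M)\sum_{w\ge w_0}g_w(1-b_w)\le o(M)J/\beta=o(N)J.
\end{equation}

\emph{Step 5: the close pair.} Put
\[X=\sum_{w\ge d}g_w(1-b_w),\qquad Y=\sum_{w\ge d}g_w(1-b_w)r_w.\]
Then $f(v)\le X$ and $Y\le J$. The ratio $Y/X$ is the mean of the
non-decreasing sequence $r_w$ with weights proportional to $z^w(1-b_w)$. It is
therefore non-decreasing in $z$, and so in $p$. At $p=p_1$, (\ref{p1}) gives
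$X\le K_{p_1}(d)\le NM^{-2\zeta}$ and
\[Y\ge J-\sum_{w<d}g_wb_w
\ge\int_BK_{p_1}-\beta-\int_{\wt<d}K_{p_1}\ge\frac12.\]
Hence $f(v)\le2NM^{-2\zeta}J$ for $p_1\le p<\theta$. By this and
(\ref{noise}), the right side of (\ref{total}) is at most $(-\frac12+o(1))NJ\le0$
on the whole range. The events used in Steps 2 and 4 hold together with
probability at least $0.98-o(1)$, so a good code exists. \done

\begin{example}
Let $q=2$, $d=1000$ and $M=4$. Then $\nu\approx2086.46$. For $n=2086$, the code
in the proof of Theorem \ref{nlsmall} has $\Delta>252$, $e^I<5.9$ and
$6e^{-I\Delta/a}<0.01$, so it is good by Lemma \ref{far}. Together with Example
\ref{ex}, this gives the following largest lengths.
\[\begin{array}{l|cc}
&\mbox{bound of \cite{gk}}&\mbox{exact value}\\ \hline
\mbox{linear codes}&2075&2067\\
\mbox{all codes}&2108&2086
\end{array}\]
\end{example}

\begin{thebibliography}{9}
\bibitem{gk} I. Gancheva and T. Kl{\o}ve, ``Codes for error detection, good or
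not good,'' arXiv:cs/0508035, 2005.
\bibitem{bbck} M. Baldi, M. Bianchi, F. Chiaraluce and T. Kl{\o}ve, ``A class
of punctured simplex codes which are proper for error detection,''
arXiv:1111.5484, 2011.
\bibitem{book} T. Kl{\o}ve, \emph{Codes for Error Detection}. World Scientific,
2007.
\bibitem{ms} F. J. MacWilliams and N. J. A. Sloane, \emph{The Theory of
Error-Correcting Codes}. North-Holland, 1977.
\bibitem{hoef} W. Hoeffding, ``Probability inequalities for sums of bounded
random variables,'' \emph{J. Amer. Statist. Assoc.}, vol. 58, pp. 13--30, 1963.
\bibitem{sid} V. M. Sidel'nikov, ``Weight spectrum of binary
Bose--Chaudhuri--Hocquenghem codes,'' \emph{Probl. Inform. Transm.}, vol. 7,
1971.
\bibitem{kmm} R. Kannan, M. W. Mahoney and R. Montenegro, ``Rapid mixing of
several Markov chains for a hard-core model,'' in \emph{Proc. ISAAC}, 2003.
\bibitem{lp} D. A. Levin and Y. Peres, \emph{Markov Chains and Mixing Times},
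2nd ed. American Mathematical Society, 2017.
\bibitem{jjp} M. Jenssen, F. Joos and W. Perkins, ``On kissing numbers and
spherical codes in high dimensions,'' \emph{Adv. Math.}, vol. 335, 2018.
\end{thebibliography}
\end{document}
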